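# ATTAINED OPTIMAL VALUES OF CONE-CONVEX SET VECTOR FUNCTIONS: A UNIVERSALITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Consider vector minimization with weakly continuous cone-convex set functions, under Slater's condition, on an open convex family of sets in a finite, atomless and separable measure space. Kouada showed that the proper optimal values are those points of a Lagrangian dual frontier which feasible sets attain. We prove that, with this frontier and all its multipliers fixed, the attained part can be any analytic subset of the frontier, and nothing else. Moreover, the weakly optimal sets can form any Polish space. When the data are continuous cone-convex functions of a given compact linear state map plus an integral, there is a dichotomy: either the whole frontier is always attained, or all these possibilities occur. Convex quadratic set functions on $[0,1]$ with entire kernels already give every Polish solution space. As a by-product, every infinite-dimensional Banach space carries an atomless vector measure with non-Borel range.*

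Keywords: Cone-convex set function, vector optimization, duality, Lyapunov's theorem, Polish space, analytic set.

## 1. INTRODUCTION

We work on a measure space $(\Omega,\mathcal A,\mu)$ whose measure is finite, non-null and atomless, and whose space $L_\mu$ of integrable functions is separable. Sets and functions are taken modulo null sets, a set $A$ is identified with its indicator $I_A\in L^\infty_\mu$, and the weak-$*$ topology is called weak. The weak closure of $\mathcal A$ is the compact metrizable set $\overline{\mathcal A}=\{f:0\le f\le1\}$ (Corollary 3.6 and Remark 3.7 in [1]). Since $\mu(A\triangle B)=\int(I_B-I_A)(1-2I_A)\,d\mu$, the weak topology of $\mathcal A$ is that of the complete separable metric $\mu(A\triangle B)$.

A space is *Polish* if it is separable and completely metrizable; it may be empty. A subspace of a Polish space is Polish iff it is a $G_\delta$ (Theorem 3.11 in [8]). An *analytic* set is a continuous image of a Polish space. Borel sets and intersections of two analytic sets are analytic. Every uncountable Polish space has an analytic subset which is not Borel, and the complement of such a set is not analytic (Section 14 in [8]).

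We use the convexity of Morris [14] and of Chou, Hsia and Lee [1], in the form found in Kouada [11]. A *Morris sequence* for $(\alpha,A,B)$, $\alpha\in[0,1]$, is any sequence of sets converging weakly to $\alpha I_A+(1-\alpha)I_B$. A family $\mathcal S\subset\mathcal A$ is *convex* if every such sequence with $A,B\in\mathcal S$ has a subsequence in $\mathcal S$. Taking $A=B$ shows that a convex family is open in $\mathcal A$. (Narrower classes of Morris sequences are discussed in Remarks 14.) A function $F:\mathcal S\to\mathbb R^p$ is *weakly continuous* if it has a continuous extension, also written $F$, to the weak closure $\overline{\mathcal S}$. Such a function is *$C$-convex*, for a cone $C$, if
$$\alpha F(A)+(1-\alpha)F(B)\in F(\alpha I_A+(1-\alpha)I_B)+C\qquad(A,B\in\mathcal S,\ \alpha\in[0,1]).$$

Scalar products in $\mathbb R^p$ are written $ay$, and $C^*$ is the positive polar of $C$. For $Y\subset\mathbb R^p$ we put $C\text{-min}\,Y=Y\setminus(Y+C\setminus\{0\})$ and define $C\text{-max}\,Y$ symmetrically. The set $pC\text{-min}\,Y$ consists of the points of $Y$ which minimize some $a\in\operatorname{int}C^*$ over $Y$.

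Continuing the work of Hsia and Lee [6, 7], Kouada studied the value set $E(\mathcal D)=F(\mathcal D)$, where $\mathcal D=\{A\in\mathcal S:G(A)\in-K\}$. For weakly continuous cone-convex $F$ and $G$ satisfying Slater's condition, he obtained (Proposition 20 in [11])
$$pC\text{-min}\,E(\mathcal D)=E(\mathcal D)\cap\Pi,\qquad \Pi=pC\text{-min}\,\overline{E(\mathcal D)}=C\text{-max}\,T^*(\mathcal D),\tag{1}$$
where $T^*(\mathcal D)$ is a set of Lagrangian lower bounds. The primal set $E(\mathcal D)$ remains on the right of (1), and in both Lagrangian duals of [11]. To improve the duality theorem one would like to say which part of the frontier $\Pi$ is attained.

We show that, under these hypotheses, the only thing that can be said is that this part is analytic. Any problem can be replaced by one with the same lower bounds and multipliers whose attained part is a prescribed analytic subset of $\Pi$ (Corollary 12). This follows from a classification of the spaces of weakly optimal sets together with their criterion maps (Theorem 11).

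The closest earlier results concern vector measures. Lyapunov [13] proved that $\{\int_Aw\,d\mu:A\in\mathcal A\}$ is compact and convex for $w\in L_\mu^d$. Kingman and Robertson [9] and Knowles [10] found the condition under which this persists, on every measurable subset, in infinite dimension. Without it, ranges can be non-closed and non-convex (see [16] and Chapter IX in [2]). On the positive side, bang-bang minimizers are generic in affine control problems [3]. To our knowledge, these works and their successors do not determine what a failure of attainment can look like. We prove that every compact state map violating the Kingman–Robertson condition produces all possible failures. A precedent for the topological statement is the theorem of Choquet and Haydon [5] that every Polish space is the extreme boundary of a simplex. That theorem is free to build its convex set, whereas our solutions must be measurable sets cut out by equations from a prescribed space.

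The second section constructs such equations. The third applies them to vector optimization.

## 2. MOMENT EQUATIONS FOR MEASURED SETS

Let $J=[0,1]$, and let $\lambda$ be Lebesgue measure. A *dyadic step function* on $J^r$ is a finite linear combination of indicators of boxes with dyadic rational endpoints.

**1. Definitions:** a) A *moment system* $\Sigma$ is a countable family of equations $\int fw_n\,d\mu=b_n$ with *coefficients* $w_n\in L_\mu$. The set of its solutions $f\in\overline{\mathcal A}$ is $Z(\Sigma)$. The members of $Z(\Sigma)\cap\mathcal A$ are its *set solutions*.

b) A *dyadic system* is a moment system on $(J,\lambda)$ whose coefficients are dyadic step functions. □

**2. Remark:** A dyadic system may be written with a sequence of unknowns $f_k:J^{r_k}\to[0,1]$, $k\ge1$, each equation prescribing a finite sum $\sum_k\int f_k\chi_k$ with dyadic step functions $\chi_k$.

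Indeed, interleaving binary digits identifies $J^{r_k}$ with $J$, preserving the measure and the dyadic step functions. An affine change of variable then places $f_k$ on $(2^{-k},2^{-k+1})$. This makes the sequence a single function $f:J\to[0,1]$, and each finite sum above becomes the integral of $f$ against a dyadic step function. The function $f$ is an indicator iff all the $f_k$ are. It depends weakly continuously on a parameter if each $f_k$ does, since the pieces after the $k$-th have total length $2^{-k}$. □

The next proof uses a continuous version of the linearization of Boolean products familiar from Fortet [4] and from Sherali and Adams [15].

**3. LEMMA:** *Let $\hat X$ be a non-empty compact metrizable space, $X$ a $G_\delta$ subset of $\hat X$, and $\psi:\hat X\to\mathbb R^d$ a continuous map. There are a dyadic system $\Sigma$, dyadic step functions $\chi_1,\dots,\chi_d$ and a weakly continuous injection $x\mapsto f^x$ of $\hat X$ into $Z(\Sigma)$ such that:*

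a) *$\int f^x\chi_i\,d\lambda=\psi_i(x)$ for all $x\in\hat X$ and $i\le d$;*

b) *the set solutions of $\Sigma$ are exactly the $f^x$ with $x\in X$.* □

*Proof:* The letter $q$ always denotes a dyadic rational of $J$.

1. For $0<\delta\le1$ let $\rho_\delta$ be the indicator of $\{s\in J:\sin(s/\delta)>0\}$, and let $\rho_0$ be the constant $1/2$. The integral $\int_0^q\rho_\delta$ is continuous in $\delta>0$ and differs from $q/2$ by at most $\pi\delta$. Hence $\delta\mapsto\rho_\delta$ is weakly continuous on $[0,1]$. Moreover $\rho_\delta$ is an indicator iff $\delta>0$. Write $X=\bigcap_k\{\delta_k>0\}$ with continuous functions $\delta_k:\hat X\to[0,1]$.

2. Fix $R>\max|\psi|$. Choose a sequence of continuous functions $t_j:\hat X\to J$ which separates points and contains the functions $\psi_i^+/R$, $\psi_i^-/R$ and
$$t_{j(k,q)}(x)=\int_0^q\rho_{\delta_k(x)}\qquad\text{for all }k,q.$$
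The image of $t=(t_j)$ is closed in $J^{\mathbb N}$. Its complement is therefore a countable union of finite intersections of sets $\{\theta:\theta_j>q\}$ or $\{\theta:\theta_j<q\}$.

3. For unknown sets $B_j\subset J$ put
$$\alpha_{j,q}=\lambda(B_j\cap[q,1]),\qquad\beta_{j,q}=\lambda([0,q]\setminus B_j),$$
and impose $\alpha_{j,q}\beta_{j,q}=0$ for all $j,q$. Let $\theta_j=\lambda(B_j)$. If $q<\theta_j$, then $\alpha_{j,q}>0$, so $[0,q]\subset B_j$. Thus these equations force $B_j=[0,\theta_j]$. Conversely such intervals satisfy them, with $\alpha_{j,q}=(\theta_j-q)^+$ and $\beta_{j,q}=(q-\theta_j)^+$.

For each finite intersection of step 2, require also that the product of the corresponding numbers $\alpha_{j,q}$ or $\beta_{j,q}$ vanish. This says that $\theta$ lies outside that intersection. Writing $B^1=B$ and $B^0=J\setminus B$, we now have countably many equations of the form
$$\prod_{i=1}^r\lambda\big(B_{j_i}^{\varepsilon_i}\cap J_i\big)=0,\tag{2}$$
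where $\varepsilon\in\{0,1\}^r$, the $J_i$ are intervals with dyadic endpoints, and the indices $j_i$ may repeat. Their common solutions are exactly the sequences $B_j=[0,t_j(x)]$ with $x\in\hat X$.

4. We linearize these equations. Take unknowns $g_j:J\to[0,1]$. For each equation (2), take $2^r$ further unknowns $h_\sigma:J^r\to[0,1]$, $\sigma\in\{0,1\}^r$, and impose
$$\sum_\sigma h_\sigma(s)=1,\qquad\sum_{\sigma:\,\sigma_i=1}h_\sigma(s)=g_{j_i}(s_i)\quad(i\le r)\qquad\text{for a.e. }s\in J^r,\tag{3}$$
$$\int_{J_1\times\dots\times J_r}h_\varepsilon=0.\tag{4}$$
Integration over all dyadic boxes turns (3) into an equivalent countable family of equations of the kind allowed in Remark 2.

Suppose that $g_j=I_{B_j}$ for all $j$. Then (3) says that $(h_\sigma(s))_\sigma$ is a probability on $\{0,1\}^r$ whose marginals are given point masses. So (3) holds iff each $h_\sigma$ is the indicator of $B_{j_1}^{\sigma_1}\times\dots\times B_{j_r}^{\sigma_r}$, and in that case (4) is (2).

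5. Finally take unknowns $u_k:J\to[0,1]$ and impose
$$\int_0^qu_k=\int_0^1g_{j(k,q)}\qquad\text{for all }k,q.\tag{5}$$
Let $\Sigma$ consist of all the equations (3), (4) and (5). For $x\in\hat X$ there is exactly one solution $f^x$ with $g_j=I_{[0,t_j(x)]}$ for all $j$: its $h_\sigma$ are given by step 4, and (5) means $u_k=\rho_{\delta_k(x)}$.

Every component of $f^x$ is weakly continuous in $x$, and $x\mapsto f^x$ is injective because the $t_j$ separate points. By steps 3 and 4, every set solution is some $f^x$. By step 1, $f^x$ is an indicator iff $x\in X$. This proves b). For suitable indices $j,j'$ we have $\psi_i(x)=R(\int g_j-\int g_{j'})$ at $f^x$, which gives a). □

The dyadic coefficients can be exchanged for coefficients from any dense subspace, without creating new solutions.

**4. LEMMA:** *Suppose $\mu(\Omega)=1$, and let $W$ be a dense linear subspace of $L_\mu$. There are a measurable map $\tau:\Omega\to J$ carrying $\mu$ to $\lambda$ and a countable set $W_0\subset W$ such that:*

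a) *$f\in L^\infty_\mu$ satisfies $\int fw\,d\mu=0$ for all $w\in W_0$ iff $f=g\circ\tau$ for some $g\in L^\infty_\lambda$;*

b) *for each dyadic step function $\chi$ there is $w\in W$ with $\int(g\circ\tau)w\,d\mu=\int g\chi\,d\lambda$ for all $g\in L^\infty_\lambda$.* □

*Proof:* Norms are those of $L_\mu$. Fix a sequence $(z_n)_{n\ge0}$ in $W$ which is dense in $L_\mu$. Starting from $\{\Omega\}$, we construct successively finer partitions $\{\Omega_\sigma:\sigma\in\{0,1\}^n\}$ into sets of measure $2^{-n}$. Let $S_n$ be the span of the indicators of the $n$-th partition, and $\mathbb E_n$ the conditional expectation onto $S_n$.

1. Suppose the $n$-th partition is given, and put $\eta=2^{-n-2}$. Approximating each $I_{\Omega_\sigma}$ within $\eta2^{-n}$ by an element of $W$, we get a linear map $R:S_n\to W$ with $\|Rh-h\|\le\eta\|h\|$. Then $\|\mathbb E_nRh-h\|\le\eta\|h\|$, so $\mathbb E_nR$ is invertible on $S_n$, with inverse of norm at most $1/(1-\eta)$. Put $R_n=R(\mathbb E_nR)^{-1}$. If $h=\mathbb E_nRh'$, then $\|R_nh-h\|=\|Rh'-\mathbb E_nRh'\|\le2\eta\|h'\|$. Therefore
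$$\mathbb E_nR_nh=h,\qquad\|R_nh-h\|\le2^{-n}\|h\|\qquad(h\in S_n).\tag{6}$$

2. Let $V_n\subset W$ be the finite-dimensional space spanned by $z_0,\dots,z_n$ and $R_0S_0,\dots,R_nS_n$. By Lyapunov's theorem, split each $\Omega_\sigma$ into $\Omega_{\sigma0}$ and $\Omega_{\sigma1}$ so as to halve both its measure and the integral over it of every $w\in V_n$. This is the next partition. Since the $V_n$ increase, $\mathbb E_kw=\mathbb E_nw$ whenever $w\in V_n$ and $k\ge n$.

3. Each $\omega$ determines the infinite word $\sigma(\omega)$ labelling the cells which contain it. Put $\tau(\omega)=\sum_{i\ge1}\sigma_i(\omega)2^{-i}$. The digits are independent and fair, so $\tau$ carries $\mu$ to $\lambda$, and the cells are, modulo null sets, the preimages of the dyadic intervals. Let $\mathbb E$ be the conditional expectation given $\tau$. By step 2, $w$ and $\mathbb E_nw$ have the same integral on every cell of every partition if $w\in V_n$. Hence
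$$\mathbb Ew=\mathbb E_nw\qquad(w\in V_n).\tag{7}$$
For a dyadic step function $\chi$ we have $\chi\circ\tau\in S_n$ for some $n$. By (6) and (7), $w=R_n(\chi\circ\tau)$ satisfies $\mathbb Ew=\chi\circ\tau$. This proves b).

4. Let $W_0$ consist of the functions $w_{n,k}=z_n-R_k\mathbb E_nz_n$, $k\ge n$. By (6) and (7), $\mathbb Ew_{n,k}=0$, so every $g\circ\tau$ annihilates $W_0$. Also $w_{n,k}\to z_n-\mathbb Ez_n$ as $k\to\infty$. If $f$ annihilates $W_0$, it follows that
$$\int(f-\mathbb Ef)z_n\,d\mu=\int f(z_n-\mathbb Ez_n)\,d\mu=0\qquad\text{for all }n.$$
Hence $f=\mathbb Ef$, which proves a). □

**5. THEOREM:** *Let $W$ be a dense linear subspace of $L_\mu$, $Y\subset\mathbb R^d$ a non-empty compact set, $X$ a Polish space and $\varphi:X\to Y$ a continuous map. There are a moment system $\Sigma$ with coefficients in $W$, a map $Lf=\int f\ell\,d\mu$ with $\ell\in W^d$, and a homeomorphism $x\mapsto A_x$ of $X$ onto $Z(\Sigma)\cap\mathcal A$, such that*
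$$LI_{A_x}=\varphi(x)\quad(x\in X)\qquad\text{and}\qquad Y\subset L(Z(\Sigma)).\quad\square$$

*Proof:* By rescaling the coefficients we may assume $\mu(\Omega)=1$. Let $\iota$ embed $X$ in $J^{\mathbb N}$. Then $x\mapsto(\iota(x),\varphi(x))$ identifies $X$ with a Polish, hence $G_\delta$, subspace of $\hat X=J^{\mathbb N}\times Y$. Apply Lemma 3 with $\psi$ the projection onto $Y$. By compactness, $x\mapsto f^x$ is a homeomorphism of $\hat X$ onto its image.

Replace each coefficient of the dyadic system, and each $\chi_i$, by the element of $W$ given by Lemma 4 b). Add the equations $\int fw\,d\mu=0$, $w\in W_0$. This defines $\Sigma$ and $\ell$.

Since $g$ and $g\circ\tau$ have the same distribution, Lemma 4 shows that $Z(\Sigma)$ consists exactly of the functions $g\circ\tau$ with $g$ a solution of the dyadic system. It also shows that $g\mapsto g\circ\tau$ is an isometry between the two spaces of set solutions. Put $I_{A_x}=f^x\circ\tau$ for $x\in X$. Both assertions on $L$ follow from $L(f^x\circ\tau)=\psi(x)$, which holds for all $x\in\hat X$. □

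It is classical that Lyapunov's theorem fails in every infinite-dimensional Banach space (Chapter IX in [2]). Theorem 5 gives more.

**6. COROLLARY:** *Let $\mathbb B$ be an infinite-dimensional Banach space and $\Xi\subset\mathbb R^d$ a bounded analytic set. There are a Bochner integrable $\zeta:\Omega\to\mathbb B$ and an affine injection $\kappa:\mathbb R^d\to\mathbb B$ such that $\kappa(y)$ is in the range of $A\mapsto\int_A\zeta\,d\mu$ iff $y\in\Xi$. In particular, this range need not be Borel.* □

*Proof:* Write $\Xi=\varphi(X)$ with $X$ Polish and $\varphi$ continuous. Apply Theorem 5 with $W=L_\mu$ and $Y$ a closed ball containing $\Xi$. Take a normalized basic sequence $(e_n)$ in $\mathbb B$, and numbers $c_n>0$ with $\sum c_n(\|w_n\|+|b_n|)<\infty$. Put
$$\zeta=\sum_{i\le d}\ell_ie_i+\sum_{n\ge1}c_nw_ne_{d+n},\qquad\kappa(y)=\sum_{i\le d}y_ie_i+\sum_{n\ge1}c_nb_ne_{d+n}.$$
Comparing coefficients, $\int_A\zeta\,d\mu=\kappa(y)$ iff $A=A_x$ for some $x$ with $\varphi(x)=y$. □

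## 3. ATTAINED VALUES AND SET VECTOR OPTIMIZATION

In applications a set usually acts through a state which depends linearly on it, such as a total harvest or the temperature produced by a heated region, and it is charged a cost per unit area. Our examples will have this form.

Let $C\subset\mathbb R^p$ and $K\subset\mathbb R^m$ be closed, convex, pointed cones with non-empty interiors. The cones of [11] are of this kind. We take $p\ge1$ and allow $m=0$, meaning that there is no constraint. Put $d=p+m$ and $\Gamma=C\times K$.

**7. Definitions:** a) A *problem* is a triple $(\mathcal S,F,G)$, where $\mathcal S$ is a convex family, $H=(F,G):\mathcal S\to\mathbb R^d$ is weakly continuous and $\Gamma$-convex, and Slater's condition holds: $G(A_0)\in-\operatorname{int}K$ for some $A_0\in\mathcal S$.

b) Its *solution space* is the subspace of $\mathcal A$ formed by the weakly $C$-minimal solutions,
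$$\mathcal X=\{A\in\mathcal D:F(A)\notin E(\mathcal D)+\operatorname{int}C\}.$$

c) Its *upper image* is $N=H(\overline{\mathcal S})+\Gamma=\overline{H(\mathcal S)}+\Gamma$. We put $M=\{y:(y,0)\in N\}$ and $\Pi=pC\text{-min}\,M$. □

The two Lagrangian duals of [11] are built from the sets
$$T^*(\mathcal D)=\{y:\exists a\in\operatorname{int}C^*,\ u\in K^*,\quad ay\le aF(h)+uG(h)\ \ \forall h\in\overline{\mathcal S}\},$$
$$S^*(\mathcal D)=\{y:\exists U\text{ with }UK\subset C,\quad y\notin F(h)+UG(h)+C\setminus\{0\}\ \ \forall h\in\overline{\mathcal S}\},$$
where $U$ is a $p\times m$ matrix. Both conditions survive the addition of an element of $\Gamma$ to $(F(h),G(h))$. Hence $N$ determines $T^*(\mathcal D)$, $S^*(\mathcal D)$, and all the multipliers $(a,u)$ or $U$ belonging to each of their points.

The next lemma collects elementary facts, partly contained in [11]. It shows in particular that $\Pi$ is the set appearing in (1).

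**8. LEMMA:** *For every problem:*

a) *$N$ is closed and convex, and $\operatorname{int}N=H(\mathcal S)+\operatorname{int}\Gamma$. This part does not use Slater's condition, which is equivalent to $\operatorname{int}N$ meeting $\mathbb R^p\times\{0\}$.*

b) *$M=\overline{E(\mathcal D)}+C$.*

c) *A set $A\in\mathcal D$ belongs to $\mathcal X$ iff $F(A)\in\partial M$, and then $H(A)\in\partial N$.*

d) *$\Pi=pC\text{-min}\,\overline{E(\mathcal D)}$ is a bounded $\sigma$-compact subset of $\partial M$, and*
$$pC\text{-min}\,E(\mathcal D)=F(\mathcal X)\cap\Pi,\qquad C\text{-min}\,E(\mathcal D)=C\text{-min}\,F(\mathcal X).\quad\square$$

*Proof:* a) $N$ is the sum of a compact set and a closed set. By $\Gamma$-convexity it contains every segment with endpoints in $H(\mathcal S)$. Passing to limits and adding $\Gamma$ shows that it is convex.

The set $H(\mathcal S)+\operatorname{int}\Gamma$ is open and contained in $N$. Conversely, if $z\in\operatorname{int}N$, then $z-\gamma\in N$ for a small $\gamma\in\operatorname{int}\Gamma$. The open set $z-\operatorname{int}\Gamma$ thus meets $\overline{H(\mathcal S)}$, hence also $H(\mathcal S)$. The statement on Slater's condition follows from this formula.

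b) If $A\in\mathcal D$, then $(F(A),0)\in N$. This gives $\overline{E(\mathcal D)}+C\subset M$. Now let $y\in M$, and take $(y_0,0)\in\operatorname{int}N$. For $0<t\le1$ the point $y_t=(1-t)y+ty_0$ satisfies $(y_t,0)\in\operatorname{int}N$, so $y_t\in E(\mathcal D)+C$ by a). Let $t\to0$.

c) By b) and the argument of a), $\operatorname{int}M=E(\mathcal D)+\operatorname{int}C$. This is the first claim. If $A\in\mathcal D$ and $H(A)\in\operatorname{int}N$, then $H(A)\in H(B)+\operatorname{int}\Gamma$ for some $B\in\mathcal S$. Such a $B$ lies in $\mathcal D$, so $A\notin\mathcal X$.

d) An $a\in\operatorname{int}C^*$ is positive on $C\setminus\{0\}$. Its minimizers on $M$ are therefore its minimizers on the compact set $\overline{E(\mathcal D)}$, and they lie in $\partial M$. So $\Pi$ is the projection of a closed subset of the $\sigma$-compact space $\overline{E(\mathcal D)}\times\operatorname{int}C^*$, and $pC\text{-min}\,E(\mathcal D)=E(\mathcal D)\cap\Pi$. By c), $E(\mathcal D)\cap\partial M=F(\mathcal X)$. Finally, the points of $E(\mathcal D)\cap\operatorname{int}M$ are not minimal, and they dominate no point of $\partial M$ because $\operatorname{int}M+C\subset\operatorname{int}M$. □

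**9. Definitions:** a) A *state map* is the adjoint $\Theta:L^\infty_\mu\to\mathbb H$ of a compact linear operator $\Theta_*$ from a real Hilbert space $\mathbb H$ to $L_\mu$. It is continuous from $\overline{\mathcal A}$ to the norm topology.

b) A *$\Theta$-problem* is a problem with $\mathcal S=\mathcal A$ and
$$H(A)=\Phi(\Theta I_A)+\int_Av\,d\mu,$$
where $v\in L_\mu^d$ and $\Phi:\mathbb H\to\mathbb R^d$ is continuous and $\Gamma$-convex in the usual sense. Any function of this form is weakly continuous and $\Gamma$-convex.

c) $\Theta$ is a *Lyapunov map* if, for every non-null set $B$, its kernel contains a non-zero function vanishing outside $B$. This is the condition of Kingman and Robertson. □

State maps of finite rank are Lyapunov maps, and injective ones are not. An injective one always exists: take $\Theta f=(2^{-n}\int fz_n\,d\mu)_n\in\ell_2$, with $(z_n)$ dense in the unit ball of $L_\mu$. Another example, on a bounded open subset $\Omega$ of Euclidean space and with $\mathbb H=L^2(\Omega)$, sends $f$ to the solution $u\in H_0^1(\Omega)$ of $-\Delta u=f$.

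The first half of the dichotomy is essentially due to [9] and [10]. We include the argument, which is that of Lindenstrauss [12].

**10. PROPOSITION:** *If $\Theta$ is a Lyapunov map, then in every $\Theta$-problem $E(\mathcal D)$ is compact and $pC\text{-min}\,E(\mathcal D)=\Pi$.* □

*Proof:* Given $f\in\overline{\mathcal A}$, let $g$ be an extreme point of the compact convex set
$$\Big\{g\in\overline{\mathcal A}:\Theta g=\Theta f,\ \int gv\,d\mu=\int fv\,d\mu\Big\}.$$
If $g$ is not an indicator, some set $\{\eta\le g\le1-\eta\}$ with $\eta>0$ is non-null. Cut it into $d+1$ non-null pieces, each of which carries a non-zero function of $\ker\Theta$. Some non-zero combination $h$ of these functions has $\int hv\,d\mu=0$ and $|h|\le\eta$. The functions $g\pm h$ contradict extremality.

Thus $H(\mathcal A)=H(\overline{\mathcal A})$ is compact. So is $E(\mathcal D)$, the projection of $H(\mathcal A)\cap(\mathbb R^p\times-K)$. Lemma 8 d) concludes the proof. □

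We come to the main result.

**11. THEOREM (universality):** *Let $N$ be the upper image of a problem $(\mathcal S,F,G)$, let $M=\{y:(y,0)\in N\}$, and let $\Theta$ be a state map which is not a Lyapunov map. For a topological space $X$ and a map $\varphi:X\to\mathbb R^p$, the following are equivalent:*

a) *$X$ is Polish, and $\varphi$ is continuous and bounded with values in $\partial M$.*

b) *There are a problem $(\mathcal S',F',G')$ with upper image $N$ and a homeomorphism $x\mapsto A_x$ of $X$ onto its solution space $\mathcal X'$ such that $F'(A_x)=\varphi(x)$ for all $x$.*

c) *Statement* b) *holds with a $\Theta$-problem.* □

*Proof:* Clearly c) implies b). Under b), Lemma 8 c) shows that $\mathcal X'$ is closed in $\mathcal S'$ and that $F'(\mathcal X')\subset\partial M$. Since $\mathcal S'$ is open in $\mathcal A$, the space $\mathcal X'$ is Polish. Since $F'$ is continuous on the compact set $\overline{\mathcal S'}$, we get a). It remains to deduce c) from a).

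1. Let $Y$ be the closed convex hull of $H(\mathcal S)\cup(\varphi(X)\times\{0\})$. It is a non-empty compact convex subset of $N$, and $Y+\Gamma=N$.

2. Choose a non-null set $B$ such that $\Theta$ is injective on the functions vanishing outside $B$. By the Hahn–Banach theorem, $W=\{(\Theta_*z)|_B:z\in\mathbb H\}$ is dense in $L^1(B)$. Apply Theorem 5 on $B$ to $W$, $Y$, $X$ and the map $(\varphi,0)$. We obtain $\Sigma$, $L$ and the sets $A_x$. Functions on $B$ are extended by zero.

Write the coefficients as $w_n=(\Theta_*z_n)|_B$ and $\ell_i=(\Theta_*z_i')|_B$, and put
$$V=\{\xi\in\mathbb H:\langle\xi,z_n\rangle=b_n\ \forall n\},\qquad\Lambda\xi=(\langle\xi,z'_i\rangle)_{i\le d}.$$
The closed affine subspace $V$ is non-empty, because $Z(\Sigma)$ is. The function
$$Q(f)=\operatorname{dist}(\Theta f,V)^2+\int_{\Omega\setminus B}f\,d\mu$$
is non-negative on $\overline{\mathcal A}$ and vanishes there exactly on $Z(\Sigma)$. On $Z(\Sigma)$ we have $\Lambda\Theta f=Lf$.

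3. Let $e$ be the centre of a closed Euclidean ball of radius $1$ contained in $\Gamma$. Define, for $f\in\overline{\mathcal A}$,
$$H'(f)=(F'(f),G'(f))=\Lambda\Theta f+\big[\operatorname{dist}(\Lambda\Theta f,Y)+Q(f)\big]e.\tag{8}$$
This has the form of Definition 9 b), with $v=I_{\Omega\setminus B}\,e$ and
$$\Phi(\xi)=\Lambda\xi+\big[\operatorname{dist}(\Lambda\xi,Y)+\operatorname{dist}(\xi,V)^2\big]e.$$
Indeed, the bracket is a continuous convex function and $e\in\Gamma$.

4. If $z\in\mathbb R^d$ and $y$ is its nearest point in $Y$, then $z-y+|z-y|e\in\Gamma$ by the choice of $e$. Hence $H'(f)\in N+Q(f)e$. In particular $H'(\overline{\mathcal A})\subset N$, and
$$Q(f)>0\ \Longrightarrow\ H'(f)\in\operatorname{int}N.\tag{9}$$
Each $y\in Y$ equals $Lf$ for some $f\in Z(\Sigma)$, and then $H'(f)=y$ by (8). Thus $Y\subset H'(\overline{\mathcal A})\subset N$, so $H'(\overline{\mathcal A})+\Gamma=N$. By Lemma 8 a), Slater's condition passes from $G$ to $G'$. We have built a $\Theta$-problem with upper image $N$.

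5. By (8), $H'(A_x)=(\varphi(x),0)$. So $A_x$ is feasible, and $A_x\in\mathcal X'$ by Lemma 8 c). Conversely, if $A\in\mathcal X'$, then $H'(A)\in\partial N$ by the same lemma. By (9), $Q(I_A)=0$, so $A$ is one of the $A_x$. □

When $\Theta$ is injective we may take $B=\Omega$, so that $v=0$. For the Poisson equation, convex functions of the state alone therefore realize all the pairs $(X,\varphi)$ in a). The solution space may be empty, two points, a Cantor set or the irrationals.

**12. COROLLARY:** *Fix the upper image $N$ of a problem, and a state map $\Theta$ which is not a Lyapunov map. The following holds among all problems with upper image $N$, and also among the $\Theta$-problems with upper image $N$.*

a) *The sets $pC\text{-min}\,E(\mathcal D)$ which occur are exactly the analytic subsets of $\Pi$.*

b) *The sets $C\text{-min}\,E(\mathcal D)$ which occur are exactly the sets $C\text{-min}\,\Xi$, with $\Xi$ a bounded analytic subset of $\partial M$.*

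c) *If $\Pi$ is uncountable, there is a problem in which every point of $\Pi$ is attained, but no Borel map $s:\Pi\to\mathcal D$ satisfies $F(s(y))=y$ for all $y$.* □

*Proof:* By Theorem 11, the sets $F(\mathcal X)$ which occur are exactly the bounded analytic subsets of $\partial M$. Lemma 8 d) then gives a) and b).

For c), note that $\Pi$ contains an uncountable compact set. Like every uncountable Polish space, this set contains two disjoint sets $\Xi_0,\Xi_1$ with analytic complements which no Borel set separates (Section 35.A in [8]). Write $\Pi\setminus\Xi_i=\varphi_i(X_i)$ with $X_i$ Polish and $\varphi_i$ continuous. Apply Theorem 11 to the disjoint sum of $X_0$ and $X_1$, with $\varphi=\varphi_i$ on $X_i$. All of $\Pi$ is attained. A map $s$ as in c) would take its values in $\mathcal X$. The set of $y$ for which $s(y)\in\{A_x:x\in X_1\}$ would then be Borel, contain $\Xi_0$ and miss $\Xi_1$, which is impossible. □

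The functions (8) need not be differentiable. If the shape of the frontier is not prescribed, quadratic functions with entire coefficients suffice.

**13. THEOREM:** *Let $(\Omega,\mu)=(J,\lambda)$, $\mathcal S=\mathcal A$, $m=0$ and $C=\mathbb R^p_+$, and put $\Delta=\{a\in\mathbb R^p_+:\sum a_i=1\}$. Let $X$ be Polish and $\varphi:X\to\Delta$ continuous. There are weakly continuous convex set functions*
$$F_i(A)=\int_A\int_Ak(s,t)\,ds\,dt+\int_Av_i(s)\,ds+\gamma\qquad(i\le p),$$
*with $k$ positive semidefinite and with $k$ and the $v_i$ restrictions of entire functions, and a homeomorphism $x\mapsto A_x$ of $X$ onto $\mathcal X$, such that for every $a\in\Delta$*
$$\inf_{\mathcal A}aF=1-|a|^2,\qquad\operatorname*{argmin}_{\mathcal A}\,aF=\{A_x:\varphi(x)=a\}.$$
*In particular, the weights for which an optimal set exists can form any analytic subset of $\Delta$.* □

*Proof:* Apply Theorem 5 with $W$ the space of polynomials and $Y=\Delta$. For $n\ge1$ choose $c_n>0$ such that
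$$c_n\Big(|b_n|+\max_{z\in\mathbb C,\ |z|\le n}|w_n(z)|\Big)^2\le2^{-n}.$$
With $e_1,\dots,e_p$ the vertices of $\Delta$, put
$$Q(f)=\sum_nc_n\Big(\int fw_n-b_n\Big)^2,\qquad F_i(f)=|Lf-e_i|^2+Q(f).$$
The series converges uniformly on $\overline{\mathcal A}$, so the $F_i$ are weakly continuous and convex. Expanding the squares gives the stated form, with
$$k(s,t)=\sum_{j\le p}\ell_j(s)\ell_j(t)+\sum_nc_nw_n(s)w_n(t),\quad v_i=-2\ell_i-2\sum_nc_nb_nw_n,\quad\gamma=1+\sum_nc_nb_n^2.$$
The series for $k$ and $v_i$ converge uniformly on compact subsets of $\mathbb C^2$ and $\mathbb C$.

For $a\in\Delta$ we have
$$aF(f)=|Lf-a|^2+Q(f)+1-|a|^2.$$
Since $a\in L(Z(\Sigma))$, the minimum over $\overline{\mathcal A}$ is $1-|a|^2$. By density this is the infimum over $\mathcal A$. A set attains it iff it is some $A_x$ with $\varphi(x)=a$. By Lemma 8 c) and the supporting hyperplane theorem, $\mathcal X$ is the union of these sets of minimizers over $a\in\Delta$. □

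**14. Remarks:** 1. With $p=1$, Theorem 13 makes every Polish space the set of minimizers of one convex quadratic set function. The word "entire" cannot be replaced by "polynomial". A positive semidefinite polynomial kernel has finite rank, so by Proposition 10 every weight then has an optimal set.

2. Minimal values can be more complicated than proper ones. Take $\mu(\Omega)=1$, $m=0$, $C=\mathbb R^3_+$ and the upper image of $A\mapsto(\mu(A),1-\mu(A),0)$. For an analytic set $\Xi_0\subset J$, apply Corollary 12 b) to
$$\Xi=\{(t,1-t,1):t\in J\}\cup\{(t,1-t,s):t\in\Xi_0,\ 0<s<1\}.$$
Then $C\text{-min}\,E(\mathcal D)=\{(t,1-t,1):t\in J\setminus\Xi_0\}$. Its points lie at distance $1$ from $\Pi$, and it is not analytic when $\Xi_0$ is not Borel.

3. The name Morris sequence is also used for the narrower class of sequences of the form $A_n\cup B_n\cup(A\cap B)$ (see [14] and [11]). All our constructed problems have $\mathcal S=\mathcal A$ and remain valid with that convention. The openness of convex families was used only to prove that b) implies a) in Theorem 11. With the narrower convention, that implication and the necessity assertions of Corollary 12 hold provided $\mathcal S$ is a $G_\delta$ in $\mathcal A$.

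4. Remarks 11 and 23 in [11] obtain full attainment by adding a closedness hypothesis. Corollary 12 a), applied to the empty set, shows that no hypothesis on $N$ can replace it. This covers every hypothesis on the frontier, on $T^*(\mathcal D)$ and $S^*(\mathcal D)$, or on their multipliers. □

## 4. CONCLUSION

For weakly continuous cone-convex problems under Slater's condition, on open convex families in a finite atomless separable measure space, we determined all the solution spaces and all the sets of optimal values compatible with a given upper image. The intersection with $E(\mathcal D)$ in Kouada's duality theorem cuts out an arbitrary analytic subset of the dual frontier. For $\Theta$-problems, the Kingman–Robertson condition separates the state maps for which the whole frontier is always attained from those for which every one of these possibilities occurs.
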